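# Learning Nondeterministic Real-Time Automata in Polynomial Time: A Dichotomy for Guards

Claude

*Autonomous unpublished manuscript*

The known active learning algorithms for nondeterministic real-time automata (NRTAs) are analysed in terms of the minimal deterministic automaton, which can be exponentially larger than the target. We ask when the guards alone make an NRTA learnable in time polynomial in its own size, whatever its transition graph. Call the guards of an action *transparent* if every union of them has exactly one irredundant representation. Distinct deadlines are an example.

We first prove that the language of a transparent NRTA with $t$ transitions has a canonical NRTA with at most $2t+1$ locations. We then learn this automaton in polynomial time, although residual and unambiguous automata for the same language may need $2^{\Omega(t)}$ locations. The condition is exact: a class of bounded guard patterns that is closed under adding an enclosing interval yields polynomially learnable NRTAs if and only if all its patterns are transparent. Neither direction uses a complexity assumption. For distinct deadlines, a second algorithm needs at most $5t+1$ equivalence queries and returns an automaton with the fewest transitions among all equivalent NRTAs.

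Additional Key Words and Phrases: active learning, nondeterministic real-time automata, canonical automata, convex geometries, query lower bounds

## 1 INTRODUCTION

In Angluin's minimally adequate teacher (MAT) framework [3], a learner identifies a language through membership and equivalence queries. Deterministic finite automata can be learned in polynomial time in this way. Nondeterministic automata are more succinct, but under standard cryptographic assumptions they cannot be learned in time polynomial in their own size [7].

*Real-time automata* [13] attach to each transition an interval that constrains the delay since the previous action. An, Zhan, Zhan and Zhang [2] showed how to learn NRTAs by taking the canonical *residual* automaton as the target. Their algorithm uses $O(n^2+m\kappa n)$ equivalence queries, where $m$ is the number of actions, $\kappa$ is the largest constant, and $n$ is the number of locations of the minimal *deterministic* automaton. Both $n$ and the size of the output can be exponential in the size of the NRTA being learned.

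That work treats timing as an additional difficulty. However, timing also gives the learner an experiment with no untimed counterpart. Suppose that every transition has its own deadline. Take an accepted word, and stretch one delay until the word is about to be rejected. The delay now equals the deadline of a transition on an accepting run, and so it names that transition. Repeating this at every position reveals a whole run. This suggests our question: *which arrangements of guards make NRTAs learnable in polynomial time, with no restriction on the transition graph?*

By varying one delay, the learner observes a union of guards. The answer turns out to be that such a union must determine the guards that are needed to form it. The learner is told neither the guards nor the direction in which a delay should be moved. It therefore has to learn an order on timed actions together with the automaton. Our main lemma shows that an incomplete order already gives correct information about runs, provided that the learner varies two adjacent delays at once.

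The paper makes the following contributions.

- A canonical NRTA of polynomial size for every language recognized with transparent guards (Theorem 4.6).
- A polynomial-time algorithm that learns it with $O(t^2\log(2\kappa))$ equivalence queries and $O(t^2h\kappa^2)$ membership queries, where $h$ bounds the length of counterexamples (Theorem 5.4). Residual and unambiguous automata for these languages can be exponentially large (Theorem 6.1).
- An algorithm for distinct deadlines whose dependence on $\kappa$ is logarithmic and whose output has the minimum number of transitions (Theorem 5.5).
- An unconditional converse, which gives the dichotomy (Theorem 6.4), and a proof that polynomial dependence on $\kappa$ is unavoidable for transparent guards in general (Theorem 6.5).

**Related work.** The closest work is [2], which builds on the learning of deterministic real-time automata [1] and on the algorithm NL* for residual automata [10]. Chubachi et al. [11] learn residual symbolic automata, again with bounds in the size of the minimal deterministic automaton. Kinoshita and Waga [17] recently treated alternating real-time automata, with a query bound exponential in that size. Unambiguous automata can be learned in polynomial time as multiplicity automata [8]. By Theorem 6.1, none of these results gives a polynomial bound even for distinct deadlines. Mens and Maler [19] learn deterministic automata over alphabets whose order is known in advance.

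Several of our ingredients are classical. Moving a positive example to a minimal one is the basis of the algorithm for monotone DNF [4]. Angluin, Hellerstein and Karpinski [6] use counterexamples to discover the unknown signs of variables. Local languages and single-occurrence automata are inferred by collecting adjacent letters [9, 15]. Transparency is the unique-basis property of convex geometries, and Lemma 3.2 is a form of their standard characterizations [14].

Our lower bound uses an adversary in the style of approximate fingerprints and certificates [5, 16]. It combines repeated inputs [20], the acceptance of inconsistent copies [7], and the randomized protocol for equality [18]. The new point there is that one pair of indistinguishable guards per action is enough. We know of no earlier characterization of learnability in terms of guards.

**Organization.** Section 2 fixes notation. Section 3 introduces transparent guards, and Section 4 constructs the canonical automaton. Section 5 gives the two learning algorithms. Section 6 proves the lower bounds and the dichotomy, and Section 7 concludes.

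## 2 PRELIMINARIES

Let $\Sigma$ be a finite set of actions. A *letter* is a pair $(\sigma,\tau)\in\Xi=\Sigma\times\mathbb R_{\ge0}$ of an action and a delay. A *timed word* is an element of $\Xi^*$, and $\epsilon$ is the empty word. Relations on letters extend position by position to words of equal length. A *guard* is a nonempty interval of $\mathbb R_{\geq 0}$ with ends in $\mathbb N\cup\{\infty\}$.

**Definition 2.1 (NRTA [2, 13]).** An NRTA $\mathcal A=(Q,\Sigma,\Delta,Q_0,F)$ has a finite set $Q$ of locations, initial locations $Q_0$, accepting locations $F$, and a finite set $\Delta$ of transitions $(q,\sigma,I,q')$, where $I$ is a guard. The letter $(\sigma,\tau)$ *enables* this transition if $\tau\in I$. A word $x_1\cdots x_h$ belongs to $\mathcal L(\mathcal A)$ if there is a path $e_1\cdots e_h$ from $Q_0$ to $F$ in which $x_i$ enables $e_i$ for all $i$. Such a path is an *accepting run*.

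Languages of NRTAs are *real-time languages*. We write $K(x)$ for the set of transitions enabled by $x$, $t$ for $|\Delta|$, and $\kappa$ for the largest finite constant. In bounds we take $t,\kappa\ge1$.

An NRTA for $L$ is *unambiguous* if no word has two accepting runs. It is *residual* if the language accepted from each location has the form $u^{-1}L=\{v\mid uv\in L\}$.

A *membership query* asks whether a word lies in the target $L$. An *equivalence query* submits an NRTA $\mathcal H$. If $\mathcal L(\mathcal H)=L$, learning ends. Otherwise the teacher chooses a counterexample with rational delays, called *positive* if it lies in $L$ and *negative* if not.

**Definition 2.2 (Polynomial learnability).** A class of NRTAs is *polynomially learnable* if one deterministic learner identifies the language of every member in time polynomial in $|Q|$, $|\Sigma|$, $t$, $\kappa$ and the size of the largest counterexample.

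As in [2], the constant $\kappa$ counts in unary. Sections 5.4 and 6.3 consider binary constants.

## 3 TRANSPARENT GUARDS

A *pattern* is a finite multiset $\mathcal P=(I_e)_{e\in E}$ of guards. The pattern of an action has one member for each transition with that action. For $V\subseteq E$, put $I_V=\bigcup_{e\in V}I_e$. The set $V$ is *irredundant* if removing any member makes $I_V$ smaller.

**Definition 3.1 (Transparency).** A pattern is *transparent* if $I_V=I_{V'}$ implies $V=V'$ for all irredundant $V,V'\subseteq E$. An NRTA is transparent if the pattern of each action is transparent.

We need two other forms of this condition. Distinct members $e,e'$ are *twins* if, for some $W\subseteq E$,
$$I_e\setminus I_W=I_{e'}\setminus I_W\ne\emptyset .$$
Let $K(\tau)=\{e\mid\tau\in I_e\}$. A member $e\in K(\tau)$ is *private at* $\tau$ if there is no $\tau'$ with $e\in K(\tau')\subsetneq K(\tau)$.

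**Lemma 3.2.** *The following are equivalent.*

1. *The pattern is transparent.*
2. *It has no twins.*
3. *At each delay, at most one member is private.*

*Proof.* (1)⇒(2). Suppose $e,e'$ are twins with witness $W$. Then $e,e'\notin W$, and $W\cup\{e\}$ and $W\cup\{e'\}$ have the same union. Reduce each to an irredundant set with that union. The first result contains $e$ and the second does not, so (1) fails.

(2)⇒(3). Fix $\tau$ and let $W=E\setminus K(\tau)$. A delay $\tau'$ lies outside $I_W$ exactly when $K(\tau')\subseteq K(\tau)$. Hence every $e$ that is private at $\tau$ satisfies $I_e\setminus I_W=\{\tau'\mid K(\tau')=K(\tau)\}$. Two such members would be twins.

(3)⇒(1). Let $V,V'$ be irredundant with the same union $U$, and let $e\in V$. There is a delay $\tau$ with $K(\tau)\cap V=\{e\}$. Choose one for which $K(\tau)$ is inclusion-minimal. If $K(\tau')\subsetneq K(\tau)$, then $K(\tau')\cap V=\emptyset$, so $\tau'\notin U$. Thus every member of $K(\tau)$ whose guard lies inside $U$ is private at $\tau$. This applies to $e$ and to some member of $V'$, so $e\in V'$ by (3). By symmetry, $V=V'$. □

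Condition (3) can be checked in polynomial time. For a pattern $\mathcal P$ of bounded guards with largest constant $c$, let $\mathcal P^{+j}$ be $\mathcal P$ together with the *enclosing guards* $[0,c+1],\dots,[0,c+j]$.

**Lemma 3.3.** *A pattern of closed bounded guards is transparent in each of the following cases.*

- *(a) Any two guards are nested or disjoint, and the right ends are distinct. This includes distinct deadlines $[0,c]$.*
- *(b) The guards have a common point, their left ends are distinct, and their right ends are distinct.*

*Moreover, if a pattern $\mathcal P$ of bounded guards is transparent, then so is every $\mathcal P^{+j}$.*

*Proof.* Suppose $e,e'$ are twins with witness $W$, and take $\tau\in I_e\setminus I_W$. Every point that lies in exactly one of $I_e,I_{e'}$ belongs to a guard from $W$, and that guard avoids $\tau$.

In case (a), we may assume $I_e\subseteq I_{e'}$. The right end of $I_{e'}$ then belongs to a guard that avoids $\tau$. This guard must be nested inside $I_{e'}$, so the two have the same right end, a contradiction.

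In case (b), the smaller left end of the twins belongs to a guard entirely below $\tau$. Their larger right end belongs to a guard entirely above $\tau$. These two guards have no common point, a contradiction.

For the last claim, the only irredundant set of $\mathcal P^{+1}$ that contains the new guard is a singleton. No set of old guards has the same union. Induction on $j$ finishes the proof. □

**Example 3.4.** Case (b) describes an action with a nominal delay, around which each transition has its own tolerances. Two equal guards are always twins. Distinct ends alone do not ensure transparency: in the pattern $[0,3],[1,7],[2,8],[6,9]$, the middle two guards are twins.

Transparency puts no restriction on the graph, and every NRTA with bounded guards is close to a transparent one. Fix a small rational $\eta>0$. Replace each transition by one copy for each interval $(j,j+1)$ inside its guard. Give that copy the guard $[j+\eta,j+1-\eta']$, using a different rational $\eta'\in(0,\eta]$ for every copy. The verdict is unchanged on words whose delays are at distance at least $\eta$ from the integers. After rescaling time, case (a) applies.

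## 4 CANONICAL AUTOMATA FOR TRANSPARENT GUARDS

Residual automata arise from comparing prefixes. We compare single letters instead. Throughout this section, $L$ is a real-time language.

**Definition 4.1 (Letter order).** For letters $x,y$ with the same action, write $x\le_L y$ if $uxv\in L$ implies $uyv\in L$ for all $u,v\in\Xi^*$. Let $\equiv_L$ and $<_L$ be the associated equivalence and strict order. A word of $L$ is *minimal* if replacing any one letter by a strictly smaller letter gives a word outside $L$.

The language $L$ is upward closed under $\le_L$. Replacing letters by equivalent ones preserves minimality.

**Lemma 4.2.** *Let an NRTA with $t$ transitions recognize $L$. If $x,y$ have the same action and $K(x)\subseteq K(y)$, then $x\le_L y$. The letters whose action occurs in $L$ form at most $2t$ classes of $\equiv_L$.*

*Proof.* An accepting run on $uxv$ is also an accepting run on $uyv$, which proves the first claim. If an action has $t_\sigma\ge1$ guards, their ends cut the time axis into at most $2t_\sigma+1$ pieces on which $K$ is constant. The two outer pieces, which may be empty, both have $K=\emptyset$. So $K$ takes at most $2t_\sigma$ values on this action. □

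In particular, every word of $L$ lies above a minimal word.

Let $\#$ be an end marker, which we treat as a class by itself. The *pairs* of a word $\omega$ are the pairs of adjacent symbols of $\#\omega\#$. For a preorder $\preceq$ on letters, $\operatorname{pairs}_\preceq(\omega)$ denotes the corresponding set of pairs of $\preceq$-equivalence classes.

**Definition 4.3 (Locally generated languages).** A pair is *essential* if it is a pair of some minimal word. The language $L$ is *locally generated* if it contains every word all of whose pairs are essential.

**Example 4.4.** Take a single action and write words as sequences of delays. Consider
$$q_0\xrightarrow{[0,3]}q_0,\qquad q_0\xrightarrow{[0,1]}q_1,\qquad q_1\xrightarrow{[0,2]}q_2,$$
with $q_0$ initial and $q_2$ accepting. Here $4<_L3<_L2<_L1$. Up to equivalence, the minimal words are $3^j\cdot1\cdot2$ for $j\ge0$, and the language is locally generated.

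Now change the last guard to $[0,1]$. The minimal words become $3^j\cdot1\cdot1$. The one-letter word $1$ then has only essential pairs, but it is rejected.

**Lemma 4.5.** *The language of a transparent NRTA is locally generated.*

*Proof.* In each $\equiv_L$-class $C$, fix a letter $x_C$ for which $K(x_C)$ is inclusion-minimal within $C$. Take a minimal word with classes $C_1,\dots,C_h$. Then $x_{C_1}\cdots x_{C_h}$ is also minimal. Let $e_1\cdots e_h$ be an accepting run on it.

We claim that $e_i$ is private at the delay of $x_{C_i}$. Otherwise there is a letter $y$ with $e_i\in K(y)\subsetneq K(x_{C_i})$. Lemma 4.2 gives $y\le_Lx_{C_i}$, and the choice of $x_{C_i}$ gives $y\notin C_i$. So $y<_Lx_{C_i}$. The same run accepts the word with $y$ in position $i$, which contradicts minimality.

By Lemma 3.2, the transition $e_i$ therefore depends only on $C_i$. Call it $e(C_i)$. For every essential pair with classes $C,C'$, the transition $e(C)$ ends where $e(C')$ begins. If the classes are $\#,C$, then $e(C)$ begins in $Q_0$. If they are $C,\#$, then $e(C)$ ends in $F$.

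Now take a nonempty word with classes $C_1,\dots,C_h$ and only essential pairs. Then $e(C_1)\cdots e(C_h)$ is an accepting run on the equivalent word $x_{C_1}\cdots x_{C_h}$. Finally, $(\#,\#)$ is essential only if $\epsilon\in L$. □

The following construction gives both the canonical automaton and the learner's hypotheses. Let $\preceq$ be a preorder that relates only letters with the same action. Assume that it has finitely many classes, and that the delays of each class form a finite union of guards. For a set $P$ of pairs of classes, define the NRTA $\mathcal H(\preceq,P)$ as follows.

- Its locations are $\#$ and the classes that occur in $P$.
- The initial location is $\#$, and $C$ is accepting if $(C,\#)\in P$.
- For $(C,C')\in P$ with $C'\ne\#$, it can move from $C$ to $C'$ on exactly the letters $y\succeq C'$. There is one transition for each maximal interval of these letters.

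By construction,
$$\omega\in\mathcal L(\mathcal H(\preceq,P))\iff \operatorname{pairs}_\preceq(\alpha)\subseteq P\ \text{ for some }\alpha\preceq\omega. \tag{1}$$
The *canonical automaton* of $L$ is $\mathcal C(L)=\mathcal H(\le_L,P_L)$, where $P_L$ consists of the pairs of classes of essential pairs. It depends only on $L$.

**Theorem 4.6.** *If some NRTA with $t$ transitions recognizes $L$, then $\mathcal C(L)$ has at most $2t+1$ locations and $O(t^3)$ transitions. It recognizes $L$ if and only if $L$ is locally generated. In particular, it does so whenever $L$ has a transparent NRTA.*

*Proof.* Lemma 4.2 bounds the number of locations. Its proof also shows that each pair in $P_L$ contributes $O(t)$ intervals. Every word of $L$ lies above a minimal word, so (1) gives $L\subseteq\mathcal L(\mathcal C(L))$. By (1) and upward closure, the reverse inclusion is equivalent to Definition 4.3. The last claim is Lemma 4.5. □

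## 5 LEARNING THE CANONICAL AUTOMATON

In Sections 5.1–5.3, the target $L$ is any locally generated real-time language. The learner knows only $\Sigma$.

### 5.1 Approximating the letter order

The learner works in phases, with a guess $k$ for the largest constant. Let
$$X_k=\Sigma\times\{0,\tfrac12,1,\dots,k,k+\tfrac12\}.$$
The normalization $\nu_k:\Xi\to X_k$ sends delays above $k$ to $k+\frac12$. Among the other delays, it keeps the integers and sends each noninteger $\tau$ to $\lfloor\tau\rfloor+\frac12$. We call $k$ *adequate* if $\nu_k(x)\equiv_Lx$ for all $x$. Every $k\ge\kappa$ is adequate.

The learner stores a preorder $\preceq$ on $X_k$ and a set $P$ of pairs of its classes, including $\#$. Initially $P=\emptyset$, and $x\preceq y$ holds whenever $x,y$ have the same action. The hypothesis is $\mathcal H(\preceq,P)$, with $\preceq$ extended to $\Xi$ through $\nu_k$. We maintain the invariant
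$$x\le_Ly\ \Longrightarrow\ x\preceq y\qquad(x,y\in X_k). \tag{2}$$

**Refining the preorder.** A *conflict* is a pair of words $\alpha\preceq\beta$ over $X_k$ with $\alpha\in L$ and $\beta\notin L$. Given a conflict, change $\alpha$ into $\beta$ one letter at a time, querying each word. This yields $uxv\in L$ and $uyv\notin L$ with $x\preceq y$.

Next, query $uzv$ for all $z\in X_k$ with the action of $x$. Among these letters, delete $z\preceq z'$ whenever $uzv\in L$ and $uz'v\notin L$. On this action the result is an intersection of two preorders, so $\preceq$ remains a preorder. It satisfies (2) and is strictly smaller than before. Finally, remove from $P$ every pair with a component that is no longer a class.

A class of $\preceq$ may contain inequivalent letters, so we must say what a stored pair means.

**Definition 5.1 (Certified pairs).** A pair $(C,C')$ of classes is *certified* if $(x,x')$ is essential whenever $x$ is $\le_L$-minimal in $C$ and $x'$ is $\le_L$-minimal in $C'$. The marker $\#$ counts as minimal in its class.

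This property depends only on $L$ and the sets $C,C'$. It therefore survives any refinement that does not split them.

### 5.2 Counterexample processing

The learner first normalizes the counterexample and queries the result $\omega$. If $\omega$ is no longer a counterexample, then $k$ is inadequate and the phase ends.

**Positive counterexamples.** Let $\omega=y_1\cdots y_h\in L$. There are three steps.

1. *Descent.* For $i=1,\dots,h$ in turn, query $x_1\cdots x_{i-1}\,z\,y_{i+1}\cdots y_h$ for every $z\in X_k$ with the action of $y_i$. Among the letters $z\preceq y_i$ that get a positive answer, choose a $\preceq$-minimal one as $x_i$. The letter $y_i$ is always a candidate. Put $\xi=x_1\cdots x_h$, so that $\xi\in L$ and $\xi\preceq\omega$.
2. *Probing.* Query $\xi$ and every word over $X_k$ obtained from it by changing the delay at one position or at two adjacent positions.
3. *Update.* If the words queried in Steps 1 and 2 contain a conflict, refine $\preceq$. Otherwise add $\operatorname{pairs}_\preceq(\xi)$ to $P$.

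The learner does not know which letters of a class are $\le_L$-minimal. Probing tries every choice for two neighbouring positions, and the next lemma shows that this is enough.

**Lemma 5.2.** *If Step 3 finds no conflict, it adds at least one new pair to $P$. If $k$ is also adequate, every pair that it adds is certified.*

*Proof.* If no pair were new, the hypothesis would accept $\omega$ by (1). This proves the first claim.

Assume that $k$ is adequate. The case $h=0$ is immediate. Otherwise, fix a pair of $\xi$, and let $J\subseteq\{1,\dots,h\}$ consist of its one or two positions other than the markers. For each $i\in J$, choose any letter $x_i^*$ that is $\le_L$-minimal in the $\preceq$-class of $x_i$. Let $\xi^*$ be $\xi$ with these substitutions. It was queried in Step 2, and $\xi\preceq\xi^*$. As there is no conflict, $\xi^*\in L$.

Take a minimal word $\mu\le_L\xi^*$. By adequacy, we may take $\mu$ over $X_k$. We claim that $\mu_i\equiv_Lx_i^*$ for each $i\in J$.

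Suppose instead that $z=\mu_i<_Lx_i^*$. By (2), $z\preceq x_i^*$. By the choice of $x_i^*$, the letter $z$ is outside its $\preceq$-class. So $z$ is strictly below $x_i$ in $\preceq$. Consider the words
$$\alpha=\xi^*\text{ with }z\text{ in position }i,\qquad \beta=x_1\cdots x_{i-1}\,z\,y_{i+1}\cdots y_h .$$
The word $\alpha$ was queried in Step 2, and it lies in $L$ because $\mu\le_L\alpha$. The word $\beta$ was queried in Step 1, and it lies outside $L$ by the choice of $x_i$. For $j\ne i$, the letter $\alpha_j$ is in the $\preceq$-class of $x_j$, and $x_j\preceq y_j$. Hence $\alpha\preceq\beta$. This is a conflict, contrary to assumption, and the claim follows.

Substituting $x_i^*$ for $\mu_i$ at the positions $i\in J$ therefore gives a minimal word. So the chosen pair is essential. □

**Negative counterexamples.** From an accepting run of the hypothesis on $\omega\notin L$, obtain a word $\alpha\preceq\omega$ over $X_k$ with $\operatorname{pairs}_\preceq(\alpha)\subseteq P$. Query $\alpha$. If $\alpha\in L$, refine with the conflict $(\alpha,\omega)$. Otherwise end the phase.

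**Lemma 5.3.** *If $k$ is adequate, then $\alpha\in L$.*

*Proof.* For each $i$, choose $\alpha_i^*\le_L\alpha_i$ that is $\le_L$-minimal in the $\preceq$-class of $\alpha_i$. By Lemma 5.2, all pairs in $P$ are certified. Hence all pairs of $\alpha^*$ are essential. Local generation gives $\alpha^*\in L$, and upward closure gives $\alpha\in L$. □

### 5.3 The algorithm, its correctness and its complexity

**Algorithm 1: TransparentLearning**

```
 1  for k = 1, 2, 4, ... do
 2      ⪯ ← "same action" on X_k;  P ← ∅
 3      loop
 4          if the teacher accepts H(⪯,P) then return H(⪯,P)
 5          ω ← the normalized counterexample
 6          if ω is not a counterexample then start the next phase
 7          if ω ∈ L then
 8              descend from ω to ξ, and probe ξ
 9              if these queries contain a conflict then refine ⪯
10              else add the pairs of classes of ξ to P
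11          else
12              find α ⪯ ω whose pairs of classes lie in P
13              if α ∈ L then refine ⪯ with (α, ω)
14              else start the next phase
```

**Theorem 5.4 (Correctness and complexity).** *Let $L$ be locally generated, and let some NRTA with $t$ transitions and largest constant $\kappa$ recognize it. Let $h\ge1$ bound the length of counterexamples. Algorithm 1 returns $\mathcal C(L)$ in polynomial time, using $O(t^2\log(2\kappa))$ equivalence queries and $O(t^2h\kappa^2)$ membership queries. In particular, transparent NRTAs are polynomially learnable.*

*Proof.* We first bound the length of a phase, whether or not $k$ is adequate. Refinements and stored pairs involve only actions that occur in $L$. On these actions, (2) makes $\preceq$ a relation on at most $2t$ classes of $\equiv_L$. So there are at most $4t^2$ refinements.

The classes of $\preceq$ only ever split. Thus at most $4t$ different sets, counting $\#$, can occur as components of stored pairs during the phase. A removed pair never returns, because one of its components has been split. So there are at most $16t^2$ additions. By Lemma 5.2, every round but the last makes a refinement or an addition. A phase therefore has at most $20t^2+1$ rounds.

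A phase with adequate $k$ cannot end in Line 6. By Lemma 5.3, it cannot end in Line 14 either. Hence the algorithm succeeds at the latest when $k$ first reaches or exceeds $\kappa$. Each round uses one equivalence query, $O(hk^2)$ membership queries and polynomial time. Summing over the phases gives the bounds.

It remains to identify the output $\mathcal H$. It recognizes $L$ and treats $x$ and $\nu_k(x)$ alike, so the final $k$ is adequate. By (1), $L$ is upward closed under $\preceq$. Together with (2), this shows that $\preceq$ equals $\le_L$. Lemma 5.2 now gives $P\subseteq P_L$.

Conversely, let $\mu$ be a minimal word. By (1), there is $\alpha\le_L\mu$ with $\operatorname{pairs}_\preceq(\alpha)\subseteq P$, and $\alpha\in\mathcal L(\mathcal H)=L$. Minimality and upward closure force $\alpha\equiv_L\mu$. Hence $P_L\subseteq P$, and $\mathcal H=\mathcal C(L)$. □

The NRTA that defines $t$ need not itself be transparent. The bounds therefore hold with the least number of transitions of *any* NRTA for $L$.

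### 5.4 Distinct deadlines

A *distinct-deadline automaton* has only guards of the form $[0,c]$, and no two transitions with the same action have the same $c$. For an arbitrary graph, independently chosen deadlines have this property with probability at least $1-\delta$, provided that no deadline takes any one value with probability above $\delta/t^2$. For these automata the direction of descent is known, and we can do better.

Call a word of $L$ *tight* if increasing any one delay by any amount gives a word outside $L$. The learner keeps a set $S$ of tight words, initially empty, and builds its hypothesis as follows.

- For each letter $x=(\sigma,c)$ occurring in $S$, create a transition $e_x$ with action $\sigma$ and guard $[0,c]$ between two fresh locations.
- Identify the target of $e_x$ with the source of $e_y$ whenever $xy$ is a factor of a word in $S$.
- Make the source of $e_x$ initial if $x$ begins a word in $S$. Make its target accepting if $x$ ends one.
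- If $\epsilon\in S$, add an isolated initial and accepting location.

Given a positive counterexample, the learner raises its delays from left to right, each as far as membership in $L$ allows. It adds the resulting word to $S$.

**Theorem 5.5.** *Distinct-deadline automata are learnable with at most $5t+1$ equivalence queries and $O(th\log(2\kappa))$ membership queries. The running time is polynomial even for binary constants. The output is a distinct-deadline automaton, and no NRTA for the target language has fewer transitions.*

*Proof.* With the rest of an accepted word fixed, the admissible values of one delay form a union of deadlines. This is an interval $[0,c]$, and doubling followed by bisection finds $c$ with $O(\log(2\kappa))$ queries. Raising later delays can only shrink this interval, so one pass produces a tight word.

An accepting run on a tight word must read each letter $(\sigma,c)$ by the unique $\sigma$-transition with deadline $c$. Map $e_{(\sigma,c)}$ to that transition of the target. This map respects all identifications and preserves initial and accepting locations. So every hypothesis accepts a subset of $L$, and every counterexample is positive.

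After an update, the hypothesis accepts the counterexample, so it has changed. The possible changes are as follows.

- A new letter appears, at most $t$ times.
- Two locations are identified, at most $2t-1$ times.
- A letter begins or ends a word for the first time, at most $2t$ times.
- The word $\epsilon$ is added, at most once.

There are thus at most $5t$ counterexamples.

Finally, let $\mathcal B$ be any NRTA for $L$, and let $(\sigma,c)$ occur in a tight word. An accepting run of $\mathcal B$ reads this letter by a $\sigma$-transition whose guard contains $c$ and nothing larger. Different letters need different transitions. So $\mathcal B$ has at least as many transitions as the output. □

### 5.5 Running example

Consider the phase $k=4$ of Algorithm 1 on the first automaton of Example 4.4. Suppose that the teacher always returns a shortest counterexample with zero delays.

The first counterexample $0\cdot0$ yields the conflict $(0\cdot0,\ 2\cdot0)$, which splits the delays at $1$. The same counterexample next yields $(1\cdot2,\ 1\cdot3)$, which splits them at $2$. The third time, descent reaches $1\cdot2$ and probing finds no conflict. The three pairs of this word are stored. They are certified even though the learner has not yet separated $3$ from $4$.

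The counterexample $0\cdot0\cdot0$ then separates these two delays. On its second use, it contributes the pairs of $3\cdot1\cdot2$. Finally, $0\cdot0\cdot0\cdot0$ contributes $(3,3)$, and the hypothesis is $\mathcal C(L)$.

## 6 LOWER BOUNDS AND THE DICHOTOMY

### 6.1 Residual and unambiguous automata

The first bound shows that no algorithm that outputs residual or unambiguous automata can match Section 5.

**Theorem 6.1.** *For each $n\ge1$, there is a distinct-deadline automaton with two actions and $t=\kappa=4n+4$ such that every equivalent residual or unambiguous NRTA has at least $2^n$ locations.*

*Proof.* Let $\Sigma=\{a,b\}$. The locations are an initial $q_0$, an accepting $q_f$, and $(\sigma,j)$ for $\sigma\in\Sigma$ and $1\le j\le n$. We call $j$ the *level*. The transitions are:

- loops at $q_0$ and $q_f$ on both actions;
- $q_0\to(\sigma,1)$ on $\sigma$;
- $(\sigma,j)\to(\sigma,j+1)$ on both actions, for $j<n$;
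- $(\sigma,n)\to q_f$ on the action different from $\sigma$.

Assign the deadlines $4n+4,\dots,1$ in decreasing order. The loops at $q_0$ come first, then the transitions into level $1$, then those into level $2$, and so on. The transitions into $q_f$ come last.

Let $L$ be the language, and identify action strings with words whose delays are zero. For $v,w\in\Sigma^n$, we have $vw\in L$ exactly when $v\ne w$. The matrix of this relation has rank $2^n$ over $\mathbb Q$. Counting runs in an unambiguous NRTA factors this matrix through the set of locations, which proves one claim.

Now take a residual NRTA for $L$. Let $v\in\Sigma^n$, and let $\sigma$ differ from the first action of $v$. Then $v\sigma\in L$. On an accepting run, consider the location reached after $v$. Its language is some $u^{-1}L$ with
$$\sigma\in u^{-1}L\subseteq v^{-1}L .$$
Since $\epsilon\notin v^{-1}L$, the timed word $u$ cannot reach $q_f$ in our automaton. It must therefore reach level $n$.

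Let $v'$ be the last $n$ actions of $u$. Each path that leaves $q_0$ later than this run is also enabled, since its deadline at every step is at least as large. Hence $u^{-1}L$ contains $\Sigma^n\setminus\{v'\}$. But $v\notin v^{-1}L$, so $v'=v$ and $u^{-1}L\cap\Sigma^n=\Sigma^n\setminus\{v\}$. Different words $v$ thus give different locations. □

### 6.2 Patterns that are not transparent

Fix a pattern $\mathcal P$ of bounded guards that is not transparent, with largest constant $c$. By Lemma 3.2, it has twins with guards $I_0,I_1$ and a witness $W$. We may assume that $W$ repeats no guard. Put
$$M=I_W,\qquad T=I_0\setminus M=I_1\setminus M,$$
and fix a multiple $\tau^*$ of $\frac12$ in $T$. The twins will carry one bit of memory. Any delay that could reveal this bit lies in $M$, and will cause acceptance regardless of the bit.

A *test* on $w\in\{0,1\}^n$ is given by functions $g_1,\dots,g_n:\{0,1\}^2\to\{0,1\}$. It computes $\beta_0=0$ and $\beta_j=g_j(\beta_{j-1},w_j)$, and it passes if $\beta_n=1$. Clauses and linear equations over $\mathbb F_2$ are tests.

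Fix $s\ge1$ and put $\ell=sn$. We use the actions $a_{p,b}$ for $1\le p\le\ell$ and $b\in\{0,1\}$. A timed word *spells* $b_1\cdots b_\ell$ if its actions are $a_{1,b_1},\dots,a_{\ell,b_\ell}$. It *encodes* $w$ if it spells $w^s$ and all its delays lie in $T$. Let $\operatorname{enc}(w)$ be the encoding whose delays all equal $\tau^*$.

**Lemma 6.2.** *For each conjunction $f$ of $s$ tests, there is an NRTA $\mathcal A_f$ with $O(\ell^2)$ locations and transitions, in which every action has a pattern $\mathcal P^{+j}$ with $j=O(\ell)$, and*
$$\mathcal L(\mathcal A_f)=B\ \cup\ \{\omega\mid\omega\text{ encodes some }w\text{ with }f(w)=1\}. \tag{3}$$
*Here $B$ is recognized by a part of $\mathcal A_f$ that does not depend on $f$. All words of $B$ have length $\ell$, and none is an encoding.*

*Proof.* The automaton is the disjoint union of three parts. Some transitions are called *wide*. For each action, the wide transitions receive the guards $[0,c+1],[0,c+2],\dots$ in a fixed order.

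*The tester* has a rejecting sink and locations $(p,\beta)$ for $0\le p\le\ell$ and $\beta\in\{0,1\}$. The location $(0,0)$ is initial and $(\ell,0)$ is accepting. From $(p-1,\beta)$ there is one transition on $a_{p,b}$, with guard $I_\beta$. Let $\beta'$ be the bit that test number $\lceil p/n\rceil$ computes from $\beta$ and $b$ at this position. If $n\nmid p$, the transition leads to $(p,\beta')$. If $n\mid p$, it leads to $(p,0)$ when $\beta'=1$, and to the sink otherwise.

*The mask* has locations $q_0,\dots,q_\ell$ and $q'_0,\dots,q'_\ell$, with $q_0$ initial and $q'_\ell$ accepting. On each $a_{p,b}$, it has wide transitions $q_{p-1}\to q_p$ and $q'_{p-1}\to q'_p$. It also has a transition $q_{p-1}\to q'_p$ for each guard of $W$.

*The comparators* are indexed by $p\le\ell-n$ and $b\in\{0,1\}$. Each is a chain of $\ell+1$ locations with wide transitions. Its accepting paths spell exactly the strings with $b_p=b$ and $b_{p+n}=1-b$.

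For each action, put every unused member of $\mathcal P$ on a transition between fresh unreachable locations. The claims about size and patterns now hold. Let $B$ be the language of the mask and the comparators. An encoding has no delay in $M$ and consists of equal copies, so it is not in $B$.

On an encoding of $w$, both $I_0$ and $I_1$ hold at every position. So the tester accepts it exactly when $f(w)=1$.

Suppose the tester accepts a word that is not an encoding. Its delays lie in $I_0\cup I_1\subseteq M\cup T$, and hence in every wide guard. Either some delay lies in $M$, and the mask accepts the word, or two consecutive copies differ, and a comparator accepts it. This proves (3). □

**Lemma 6.3.** *For each $r\ge1$, there is a family of automata $\mathcal A_f$ with $\ell=4r^3$ on which every learner, for some member, makes at least $2^r$ queries or submits a hypothesis with more than $2^r$ locations. The teacher needs only counterexamples of the form $\operatorname{enc}(w)$ to force this.*

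*Proof.* Let $s=r$ and $n=4r^2$. Write $w=uv$ with $u,v\in\mathbb F_2^{2r^2}$. For a matrix $Z\in\mathbb F_2^{r\times2r^2}$, let $f_Z(uv)=1$ exactly when $Zu=Zv$. This is a conjunction of $r$ tests. Put $L_Z=\mathcal L(\mathcal A_{f_Z})$, and define
$$L^*=B\ \cup\ \{\omega\mid\omega\text{ encodes }uu\text{ for some }u\}.$$

By (3), the languages $L_Z$ and $L^*$ differ only on encodings of strings $uv$ with $u\neq v$ and $Z(u-v)=0$. Thus on any fixed word, at most a fraction $2^{-r}$ of the matrices $Z$ disagree with $L^*$.

Next, every NRTA $\mathcal H$ with at most $2^r$ locations disagrees with $L^*$ on some $\operatorname{enc}(w)$. Indeed, suppose it accepts all the words $\operatorname{enc}(uu)$. Each of them consists of $2r$ blocks that spell $u$. Choose an accepting run for each $u$, and record its locations at the $2r-1$ boundaries between blocks. There are at most $2^{r(2r-1)}<2^{2r^2}$ records, so two strings $u\ne v$ have the same record. Alternating between their runs gives an accepting run on $\operatorname{enc}(uv)\notin L^*$.

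The teacher answers membership queries according to $L^*$. It answers each hypothesis with at most $2^r$ locations by a counterexample as above. Each answer commits it to the value of $L^*$ on one word. After fewer than $2^r$ answers, some $L_Z$ is therefore consistent with all of them, and no equivalence query has succeeded. □

Call a class $\mathfrak P$ of patterns of bounded guards *closed under enclosing* if $\mathcal P\in\mathfrak P$ implies $\mathcal P^{+1}\in\mathfrak P$. By Lemma 3.3, this operation never destroys transparency. Some closure condition is needed for a dichotomy. If the patterns had a bounded number of members, each letter would enable only boundedly many transitions, and determinization would be polynomial.

**Theorem 6.4 (Dichotomy).** *Let $\mathfrak P$ be a class of patterns of bounded guards that is closed under enclosing. The NRTAs whose patterns all lie in $\mathfrak P$ are polynomially learnable if and only if every pattern in $\mathfrak P$ is transparent. If some pattern is not transparent, learning takes time $2^{\Omega(t^{1/6})}$ on a family whose other parameters are polynomial in $t$.*

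*Proof.* If all patterns are transparent, apply Theorem 5.4. Otherwise choose a pattern $\mathcal P\in\mathfrak P$ that is not transparent. The automata of Lemma 6.3 have all their patterns in $\mathfrak P$. They have $O(r^6)$ locations and transitions, while $|\Sigma|$, $\kappa$ and the counterexample length are $O(r^3)$. Either alternative in that lemma costs time at least $2^r$. □

### 6.3 Binary constants and other hypotheses

Theorem 5.5 might suggest that $\kappa$ can always be replaced by $\log\kappa$. This fails because two guards may differ only at a single, well-hidden delay.

**Theorem 6.5.** *For each $r\ge1$, there is a family of transparent NRTAs with $O(r^6)$ locations and transitions and $\kappa=2^r+O(r^3)$ with the following property. Every learner, for some member, makes $\Omega(2^r/r^3)$ queries or submits a hypothesis with more than $2^r$ locations. Counterexamples of length $4r^3$ with zero delays suffice to force this.*

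*Proof.* Let $R=2^r+2$. For an integer $\rho$ with $2\le\rho<R$, consider
$$\mathcal P_\rho=\big([0,\rho),\ [0,\rho],\ [1,\rho),\ (\rho,R]\big).$$
Number its members from $1$ to $4$. The nonempty sets $K(\tau)$ are $\{1,2\}$, $\{1,2,3\}$, $\{2\}$ and $\{4\}$. Their only private members are $1$, $3$, $2$ and $4$, respectively. By Lemmas 3.2 and 3.3, every $\mathcal P_\rho^{+j}$ is transparent.

Build the automaton for $f_Z$ as in Lemma 6.2, using the first two guards as $I_0,I_1$ and the last two as $W$. Away from the delay $\rho$, the mask guards cover exactly $[1,R]$, and what remains of either $I_0$ or $I_1$ is $[0,1)$. So the proof of (3) applies to all words that avoid $\rho$. On those words, the automaton agrees with the language $L_Z$ defined from the pattern $([0,1),[0,1),[1,R])$.

Use the teacher of Lemma 6.3 for this last pattern, with $\tau^*=0$. Words of length other than $\ell=4r^3$ are rejected by all targets. A word of length $\ell$ contains at most $\ell$ of the $2^r$ possible values of $\rho$. Each answer therefore excludes at most a fraction $(\ell+1)2^{-r}$ of the pairs $(Z,\rho)$, and the bound follows. □

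These bounds use the convention of [2] that hypotheses are NRTAs. If arbitrary hypotheses are allowed, the same construction gives conditional hardness.

**Proposition 6.6.** *Let $\mathcal P$ be a pattern of bounded guards that is not transparent. Suppose that the NRTAs with patterns $\mathcal P^{+j}$, $j\ge0$, are polynomially learnable with hypotheses that can be evaluated in polynomial time. Then so are CNF formulas, with membership and equivalence queries.*

*Proof.* A CNF formula $f$ with $s$ clauses is a conjunction of $s$ tests. Simulate the learner on $\mathcal A_f$. By (3), each membership query can be answered by checking $B$ and making at most one membership query to $f$. Forward a hypothesis $H$ as the function $w\mapsto H(\operatorname{enc}(w))$. If this function equals $f$, stop. Otherwise a counterexample $w$ gives the counterexample $\operatorname{enc}(w)$. □

Suppose that there are one-way functions that polynomial-size circuits cannot invert. Then CNF formulas are polynomially predictable with membership queries only if they are so without them [7]. If local pseudorandom generators with polynomial stretch exist, then DNF formulas, and hence CNF formulas, are not efficiently PAC learnable [12, Assumption 2.1 and Theorem 3.1]. Equivalence queries can be simulated by sampling [4]. So under these two assumptions, the "if and only if" of Theorem 6.4 also holds for arbitrary efficiently evaluable hypotheses.

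## 7 CONCLUSION AND DISCUSSION

We have determined when guards alone make nondeterministic real-time automata efficiently learnable, for classes of bounded patterns closed under enclosing. If unions of guards have unique irredundant representations, membership queries reveal runs and a small canonical automaton can be learned. If they do not, a single pair of twins per action leads to an unconditional lower bound.

Our algorithms cover a subclass of the real-time languages, whereas the algorithm of [2] covers all of them. Interleaving Algorithm 1 with a general learner retains both guarantees. The results here are theoretical, and we have not measured performance on benchmarks.

Three questions remain. For transparent guards, the dependence on $\kappa$ lies between nearly linear and quadratic. Our lower bound uses a number of twins that grows with the automaton, which leaves open automata with only a few twins in total. Finally, when the clock is not reset at every transition, one constraint can hide another along a run, so transparency would have to be formulated for paths.

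## REFERENCES

[1] Jie An, Lingtai Wang, Bohua Zhan, Naijun Zhan, and Miaomiao Zhang. 2021. Learning real-time automata. *Science China Information Sciences* 64, 9.

[2] Jie An, Bohua Zhan, Naijun Zhan, and Miaomiao Zhang. 2021. Learning Nondeterministic Real-Time Automata. *ACM Trans. Embedd. Comput. Syst.* https://doi.org/10.1145/3477030

[3] Dana Angluin. 1987. Learning Regular Sets from Queries and Counterexamples. *Information and Computation* 75, 2, 87–106.

[4] Dana Angluin. 1988. Queries and Concept Learning. *Machine Learning* 2, 4, 319–342.

[5] Dana Angluin. 1990. Negative Results for Equivalence Queries. *Machine Learning* 5, 2, 121–150.

[6] Dana Angluin, Lisa Hellerstein, and Marek Karpinski. 1993. Learning Read-Once Formulas with Queries. *J. ACM* 40, 1, 185–210.

[7] Dana Angluin and Michael Kharitonov. 1995. When Won't Membership Queries Help? *J. Comput. Syst. Sci.* 50, 2, 336–355.

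[8] Amos Beimel, Francesco Bergadano, Nader H. Bshouty, Eyal Kushilevitz, and Stefano Varricchio. 2000. Learning Functions Represented as Multiplicity Automata. *J. ACM* 47, 3, 506–530.

[9] Geert Jan Bex, Frank Neven, Thomas Schwentick, and Stijn Vansummeren. 2010. Inference of Concise Regular Expressions and DTDs. *ACM Trans. Database Syst.* 35, 2.

[10] Benedikt Bollig, Peter Habermehl, Carsten Kern, and Martin Leucker. 2009. Angluin-Style Learning of NFA. In *IJCAI 2009*. 1004–1009.

[11] Kaizaburo Chubachi, Diptarama Hendrian, Ryo Yoshinaka, and Ayumi Shinohara. 2019. Query Learning Algorithm for Residual Symbolic Finite Automata. arXiv:1902.07417.

[12] Amit Daniely and Gal Vardi. 2021. From Local Pseudorandom Generators to Hardness of Learning. In *COLT 2021*. arXiv:2101.08303.

[13] Catalin Dima. 2001. Real-Time Automata. *Journal of Automata, Languages and Combinatorics* 6, 1, 3–23.

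[14] Paul H. Edelman and Robert E. Jamison. 1985. The Theory of Convex Geometries. *Geometriae Dedicata* 19, 247–270.

[15] Pedro García and Enrique Vidal. 1990. Inference of k-Testable Languages in the Strict Sense and Application to Syntactic Pattern Recognition. *IEEE Trans. Pattern Anal. Mach. Intell.* 12, 9, 920–925.

[16] Lisa Hellerstein, Krishnan Pillaipakkamnatt, Vijay Raghavan, and Dawn Wilkins. 1996. How Many Queries Are Needed to Learn? *J. ACM* 43, 5, 840–862.

[17] Kazuki Kinoshita and Masaki Waga. 2026. Learning Alternating Real-Time Automata. In *QEST+FORMATS 2026*. arXiv:2606.19822.

[18] Eyal Kushilevitz and Noam Nisan. 1997. *Communication Complexity*. Cambridge University Press.

[19] Irini-Eleftheria Mens and Oded Maler. 2015. Learning Regular Languages over Large Ordered Alphabets. *Logical Methods in Computer Science* 11, 3.

[20] Leonard Pitt and Manfred K. Warmuth. 1990. Prediction-Preserving Reducibility. *J. Comput. Syst. Sci.* 41, 3, 430–467.
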